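# RTA: Towards Optimal Attack Guarantees for Principled Adversarial Malware Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principled Adversarial Malware Detection (PAD) trains a detector against attacks that maximize a strongly concave criterion, with condition number $\kappa$, over $d$ features. Its attack theorem bounds the relative optimality gap by $\exp(-T/(d\kappa))$ after $T$ steps, each of which may alter only one feature. We determine the optimal trade-off between altered features and gap. Our Relax-and-Threshold Attack (RTA) alters at most $k$ features. Against the best perturbation of $s$ features, where $s=d$ is the case considered in PAD, its gap after $T$ gradient queries is at most
$$\Big(1-\frac{kd}{s\,(\kappa(d-k)+k)}\Big)_+ +\frac{4\kappa}{T^2}.$$
We show that: (i) the first term is optimal, constant included, among randomized attacks with subexponentially many queries in $s$; (ii) $\kappa s$ features suffice to close the gap, whereas optimal iterative thresholding needs $(2\kappa-1)s$; (iii) on binary features no nontrivial relative guarantee is possible with that many queries, and a variant of RTA attains the optimal additive one.

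## 1 Introduction

Adversarial training hardens a malware detector by teaching it on evasive variants of malware. What can be proved about the detector therefore depends on how close those variants are to optimal.

Li et al. [1] make this question tractable by subtracting a convex adversary detector from the classification loss. The resulting criterion $\mathcal J$ is $\mu$-strongly concave and $L$-smooth on a box of feature vectors. With $\kappa=L/\mu$, their Theorem 1 states that $T$ attack steps take an example $\mathbf x$ to a point $\mathbf x'$ with
$$\frac{\mathcal J(\mathbf x^*)-\mathcal J(\mathbf x')}{\mathcal J(\mathbf x^*)-\mathcal J(\mathbf x)}\le \exp\Big(-\frac{T}{d\kappa}\Big),\tag{1}$$
where $\mathbf x^*$ is optimal. Their training theorem inherits its error term from (1).

The factor $1/d$ comes from the $\ell_1$ step of their attack, which alters one feature at a time. Such a step spends two resources, a gradient query and a feature. If only queries are counted, acceleration [3] already gives the rate $\exp(-\Omega(T/\sqrt\kappa))$. Features matter as well: each alteration must be realized as a program edit, and edits can break the program [1, Section 6.4].

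Sparse optimization provides the best guarantees we know in terms of features. Table 1 lists them for an attack that alters $k$ features and competes with the best perturbation of $s$ features.

*Table 1: Gap bounds, omitting terms that vanish as the number of queries grows. The results of [5]–[8] are for unconstrained problems.*

| Method | Guarantee |
|---|---|
| PAD with $k$ single-feature steps [1] | $\exp(-k/(\kappa d))$, for $s=d$ |
| Greedy selection [5], [6] | $\exp(-k/(\kappa s))$ |
| One-shot selection (cf. [6]) | $1-k/(\kappa s)$, for $k\le s$ only |
| Regularized thresholding [8] | $0$ once $k\ge C\kappa s$, for a constant $C$ |
| Optimal iterative thresholding [7] | $0$ once $k>(2\kappa-1)s$ |
| **RTA, with a matching lower bound** | $\big(1-\frac{kd}{s(\kappa(d-k)+k)}\big)_+\le\big(1-\frac{k}{\kappa s}\big)_+$ |

**Our Contributions.**

- **An optimal attack guarantee.** Under the hypotheses of [1], RTA attains the last row of Table 1 on any box (Theorem 1). With $T$ queries and at most $T$ altered features, it strictly improves (1) (Corollary 1). No attack with subexponentially many queries has a better leading term (Theorem 2).
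- **Binary features.** For the discrete problem that motivates PAD, the optimal additive error is asymptotically $(L-\mu)d/8$. We also determine it under a feature budget (Theorem 3).
- **Weaker hypotheses and training.** We go below $(2\kappa-1)s$ features even when curvature is controlled only between sparse perturbations (Theorem 4). We also obtain convergent training on a certified upper bound for the budgeted adversarial loss (Theorem 5).

**Paper outline.** Section 2 fixes notation. Section 3 explains the design, and Section 4 gives the algorithm. Section 5 states the results. Section 6 covers related work, and Section 7 concludes. Longer proofs are in the appendix.

## 2 Background Knowledge

**Notations.** Norms are Euclidean, and $\|\delta\|_0$ counts nonzero entries.

- **Criterion:** $\mathcal J=\mathcal F-\lambda\psi$, where $\mathcal F$ is the classification loss and $\psi$ is the adversary detector.
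- **Perturbations:** $\mathcal B=\prod_{i=1}^d\mathcal B_i$, where each $\mathcal B_i$ is a closed, possibly unbounded, interval containing $0$. We write $\mathcal B^{(k)}=\{\delta\in\mathcal B:\|\delta\|_0\le k\}$.
- **Gain:** $G(\delta)=\mathcal J(\mathbf x+\delta)-\mathcal J(\mathbf x)$, so $G(0)=0$.
- **Curvature:** $0<\mu<L$, $\kappa=L/\mu$ and $\Lambda=L-\mu$.

### 2.1 Evasion Attacks in PAD

In [1], $\mathcal F$ is $\mathsf L^f_{\mathbf{xx}}$-smooth in the input, while $\psi$ is $\mathsf M^g_{\mathbf{xx}}$-strongly convex and $\mathsf L^g_{\mathbf{xx}}$-smooth. This gives
$$\mu=\lambda\mathsf M^g_{\mathbf{xx}}-\mathsf L^f_{\mathbf{xx}},\qquad L=\lambda\mathsf L^g_{\mathbf{xx}}+\mathsf L^f_{\mathbf{xx}}.$$
The proof of (1) in [1] does not account for projection or rounding. We read (1) as a claim about the continuous box and treat binary features separately. None of our proofs uses (1).

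### 2.2 Sampling without Replacement

Let $S$ be a uniformly random $s$-subset of $\{1,\dots,d\}$. Its indicators are negatively associated [9]. In particular,
$$\mathbb E\prod_i f_i(1_{i\in S})\le\prod_i\mathbb E f_i(1_{i\in S})\tag{2}$$
for nonnegative functions $f_i$ that are all nondecreasing or all nonincreasing. We also use Hoeffding's lemma: $\mathbb Ee^{c(X-\mathbb EX)}\le e^{c^2/8}$ for $X\in[0,1]$ and real $c$.

## 3 The RTA Framework

### 3.1 Threat Model and Design Objective

**Threat model.** The attacker knows $\mathcal B$, $\mu$ and $L$. It makes $T$ adaptive queries, each returning $G$ and $\nabla G$ at one point. It then outputs $\delta'\in\mathcal B^{(k)}$.

**Design objective.** Fix integers $1\le s,k\le d$. Let $\delta^*$ maximize $G$ over $\mathcal B^{(s)}$, and suppose $G(\delta^*)>0$. We want to minimize
$$\operatorname{gap}_s(\delta')=1-G(\delta')/G(\delta^*).$$
For $s=d$ this is the left side of (1). The answer is governed by the *effective budget* $b$ and the ratio $\rho$, defined by
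$$\frac1b-\frac1d=\kappa\Big(\frac1k-\frac1d\Big),\qquad \rho=\min\{1,b/s\}.\tag{3}$$
Thus $b=kd/(\kappa(d-k)+k)$ and $k/\kappa\le b\le k$.

### 3.2 Design Rationale

**Relax sparsity to variance.** Suppose feature $i$ is changed by $m_i/z_i$ with probability $z_i$ and is otherwise left alone. The mean change is $m_i$, and its second moment is $m_i^2/z_i$. For real $0<r<d$, define
$$\Omega_r(m)=\min\Big\{\sum_i\frac{m_i^2}{z_i}:\ z\in[0,1]^d,\ \sum_iz_i\le r,\ m_i\in z_i\mathcal B_i\Big\},\qquad V_r(m)=\Omega_r(m)-\|m\|^2.$$
Here $0/0=0$, and an empty minimum is $+\infty$. This is the perspective relaxation [10], [11]. The variance $V_r$ is nonnegative, and $G-\frac\mu2V_r$ is still concave.

**Round by multiplying the odds.** The relaxation charges $\mu/2$ per unit of variance, whereas rounding can cost $L/2$ per unit. Multiplying every odds $z_i/(1-z_i)$ by $\kappa$ divides the variance by exactly $\kappa$, so the two amounts cancel. To state this, put
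$$\omega(r,k)=\frac{1/k-1/d}{1/r-1/d}.$$

**Proposition 1.** *Let $0<r<d$.*

*(a) $\Omega_r$ is closed and convex, its domain lies in $\mathcal B$, and its defining minimum is attained when finite.*

*(b) If $\delta\in\mathcal B^{(s)}$ and $0\le t\le\min\{1,r/s\}$, then $\Omega_r(t\delta)\le t\|\delta\|^2$.*

*(c) Let $k$ be an integer with $r\le k\le d$, and let $V_r(m)<\infty$. There is a random $Y\in\mathcal B^{(k)}$ with $\mathbb EY=m$ and $\mathbb E\|Y-m\|^2=\omega(r,k)V_r(m)$.*

The proof is in Appendix A.1.

## 4 Instantiating the RTA Framework

### 4.1 Adjusting the Criterion

For $k<d$, set $r=\min\{b,s\}$ and $\nu=L\,\omega(r,k)$. Since $\omega$ increases with $r$ and $\omega(b,k)=1/\kappa$, we have $0<\nu\le\mu$. For $k=d$, set $\nu=0$ and omit all terms containing $V_r$ or $\Omega_r$.

On $\mathcal B$, define
$$g=G+\frac\mu2\|\cdot\|^2,\qquad h=\frac{\mu-\nu}2\|\cdot\|^2+\frac\nu2\Omega_r,\qquad R=g-h=G-\frac\nu2V_r,$$
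and let $h=+\infty$ outside $\mathcal B$.

The *slack* is $\eta=1-\nu/\mu\in[0,1]$, and $h$ is $\eta\mu$-strongly convex. If $\eta>0$, then $\rho=1$. If $k\ge\kappa s$, then $\eta\ge1-\kappa s/k$.

### 4.2 Attack Algorithm

One query at $w$ yields the two models
$$\ell_w(y)=g(w)+\langle\nabla g(w),y-w\rangle,\qquad Q_w(y)=G(w)+\langle\nabla G(w),y-w\rangle-\frac L2\|y-w\|^2.$$

**Algorithm 1: Relax-and-Threshold Attack** (for $T\ge2$).

1. Set $A_0=0$, $m_0=v_0=0$ and $\Phi_0(v)=-\frac12\|v\|^2$.
2. For $j=0,\dots,T-2$:
   - Let $a_j>0$ solve $\Lambda a_j^2=(A_j+a_j)(1+\eta\mu A_j)$, and set $A_{j+1}=A_j+a_j$.
   - Query $w_j=(A_jm_j+a_jv_j)/A_{j+1}$.
   - Set $\Phi_{j+1}=\Phi_j+a_j(\ell_{w_j}-h)$ and $v_{j+1}=\arg\max\Phi_{j+1}$.
   - Set $m_{j+1}=(A_jm_j+a_jv_{j+1})/A_{j+1}$.
3. Query $m=m_{T-1}$, and return a maximizer $\delta'$ of $Q_m$ over $\mathcal B^{(k)}$.

Step 2 is the accelerated method of similar triangles [4]. Each of its subproblems is an explicit convex program in $(v,z)$, separable apart from one linear constraint.

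Step 3 is a sort. Clip $c=m+\nabla G(m)/L$ to the box to obtain $\bar c$, and keep the $k$ entries of $\bar c$ with the largest values of $c_i^2-(c_i-\bar c_i)^2$. The whole algorithm is deterministic.

## 5 Theoretical Analysis

We use the following consequence of the hypotheses of [1], which is Proposition 2 there.

**Assumption 1** (Curvature). For all $w,y\in\mathcal B$,
$$\frac\mu2\|y-w\|^2\le G(w)+\langle\nabla G(w),y-w\rangle-G(y)\le\frac L2\|y-w\|^2.\tag{4}$$

Equivalently, $\ell_w-\frac\Lambda2\|\cdot-w\|^2\le g\le\ell_w$ on $\mathcal B$. In particular, $g$ is concave and $Q_w\le G$.

**Proposition 2.** *Under Assumption 1:*

*(a) $R(t\delta)\ge tG(\delta)$ for all $\delta\in\mathcal B^{(s)}$ and $0\le t\le\rho$.*

*(b) If $h(m)<\infty$ and $\delta'$ maximizes $Q_m$ over $\mathcal B^{(k)}$, then $G(\delta')\ge R(m)$.*

*Proof.* Concavity and $g(0)=0$ give $g(t\delta)\ge tg(\delta)$. Proposition 1(b) and $t^2\le t$ give $h(t\delta)\le\frac\mu2t\|\delta\|^2$. Subtracting proves (a).

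For (b) with $k<d$, take $Y$ from Proposition 1(c). Then
$$G(\delta')\ge Q_m(\delta')\ge\mathbb EQ_m(Y)=G(m)-\frac L2\omega(r,k)V_r(m)=R(m).$$
For $k=d$, take $Y=m$. ∎

The main result follows by combining this with the convergence of Step 2. Put
$$E_T=(\kappa-1)\min\Big\{\frac4{T^2},\ \big(1+\sqrt{\eta/\kappa}\big)^{2-T}\Big\}.$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 makes $T$ queries, all in $\mathcal B$, and returns $\delta'\in\mathcal B^{(k)}$ with*
$$\operatorname{gap}_s(\delta')\le\min_{0\le t\le\rho}\big(1-t+E_Tt^2\big)\le\Big(1-\frac{kd}{s(\kappa(d-k)+k)}\Big)_++E_T.$$

For any fixed $c>1$ and $k\ge c\kappa s$, the gap therefore falls below $\epsilon$ after $O(\sqrt\kappa\log(2\kappa/\epsilon))$ queries. The case $k=d$ is the known accelerated rate.

The next statement compares directly with (1), charging both resources to the same $T$.

**Corollary 1.** *Let $s=d\ge6$, $T\ge3$ and $k=\min\{T,d\}$. Then $\operatorname{gap}_d(\delta')<\exp(-T/(d\kappa))$.*

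The leading term of Theorem 1 cannot be lowered.

**Theorem 2.** *Fix $0<\mu<L$, $\epsilon\in(0,1]$ and a box $\mathcal B\supseteq[0,1]^d$. For every randomized attack with $T$ queries and output in $\mathcal B^{(k)}$, there is a gain $G$ satisfying (4) on all of $\mathbb R^d$ such that*
$$\Pr\Big[\operatorname{gap}_s(\delta')\ge1-(1+\epsilon)\frac bs\Big]\ge1-(T+1)\exp\Big(-\frac{\epsilon^3s}{225\kappa^3}\Big).$$

Fix $\kappa$ and let $s,T\to\infty$ with $T=e^{o(s)}$. Whenever $b\le s$, Theorems 1 and 2 identify the optimal worst-case gap as $1-b/s+o(1)$. This expression reaches zero at
$$k=\frac{\kappa sd}{d+(\kappa-1)s},$$
which tends to $\kappa s$ as $d/s$ grows. The hard instances can be written as $\mathcal F-\lambda\psi$ with any admissible constants of [1] (Appendix A.4).

We next turn to binary features. After deleting frozen coordinates and reflecting others, we have $\mathcal B=[0,1]^d$, and the admissible perturbations lie in $\{0,1\}^d$. Let $G_k^{\rm bin}$ be the largest gain attainable with at most $k$ flips.

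**Theorem 3.** *Let $d\ge2$ and $\bar k=\min\{k,d/2\}$.*

*(a) Under Assumption 1, a deterministic attack with $T\ge2$ queries returns a binary $\delta'$ with at most $k$ flips and*
$$G_k^{\rm bin}-G(\delta')\le\frac{L-\mu}2\,\bar k\Big(1-\frac{\bar k}d\Big)+\frac{2(L-\mu)k}{T^2}.$$

*(b) Let $s=\lfloor\bar k\rfloor$ and $\epsilon\in(0,1)$. For every randomized $T$-query attack with binary output, some $G$ satisfying (4) has*
$$G_k^{\rm bin}\ge(1-\epsilon)\frac{L-\mu}2\,s\Big(1-\frac sd\Big),\qquad \Pr[G(\delta')=0]\ge1-(T+1)e^{-\epsilon^2s/200}.$$

For $k=d$, part (b) shows that the relative gap can remain equal to $1$ for exponentially many queries. So (1) does not extend to the discrete problem, whichever attack is used.

The results in [5]–[8] need curvature bounds only between sparse points. Our method extends to that setting.

**Theorem 4.** *Let $k<d$ and $k\le q\le d$. For $w\in\mathcal B^{(q)}$, assume only the left inequality of (4) for $y\in\mathcal B^{(s)}$ and the right inequality for $y\in\mathcal B^{(k)}$. Define $b_q$ by*
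$$\frac1{b_q}-\frac1d=\kappa\Big(\frac1k-\frac1d\Big)+(\kappa-1)\Big(\frac1q-\frac1d\Big).$$
*A randomized attack with $T$ queries, all in $\mathcal B^{(q)}$, returns $\delta'\in\mathcal B^{(k)}$ such that, for every $\delta\in\mathcal B^{(s)}$,*
$$\mathbb EG(\delta')\ge\min\{1,b_q/s\}\,G(\delta)-\frac{\Lambda\|\delta\|^2}{2\sum_{j<T}\beta^j}.$$
*Here $\beta\ge1$ does not depend on $T$, and $\beta>1$ if $b_q>s$.*

Taking $q=k$ recovers the threshold $(2\kappa-1)s$ of [7], now with a box. With $q=ck$, the condition $k\ge(\kappa+(\kappa-1)/c)s$ suffices, where $\kappa$ refers to the larger sparsity level.

Finally, we consider training. Let $\mathcal F$ depend on parameters $\theta$. As in [1], assume that $\nabla_\theta\mathcal F$ is $\mathsf L_{\theta\theta}$-Lipschitz in $\theta$ and $\mathsf L_{\theta\mathbf x}$-Lipschitz in the input, and that $\nabla_{\mathbf x}\mathcal F$ is $\mathsf L_{\mathbf x\theta}$-Lipschitz in $\theta$. With expectations over the training set, put
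$$\mathcal H_j(\theta)=\mathbb E\max_{\delta\in\mathcal B^{(j)}}\mathcal J(\theta,\mathbf x+\delta),\qquad \mathcal R(\theta)=\mathbb E\max_{m\in\mathcal B}\Big[\mathcal J(\theta,\mathbf x+m)-\frac\nu2V_s(m)\Big].$$

**Theorem 5.** *Suppose Assumption 1 holds for every $\theta$ and every example, $\eta>0$, and each box has diameter at most $D$. Then $\mathcal H_s\le\mathcal R\le\mathcal H_k$, and $\mathcal R$ is $\mathsf L$-smooth with $\mathsf L=\mathsf L_{\theta\theta}+\mathsf L_{\theta\mathbf x}\mathsf L_{\mathbf x\theta}/(\eta\mu)$.*

*Suppose also that the per-example gradients of $\mathcal R$ have variance at most $\zeta^2$ and that $\mathcal R(\theta^{(0)})-\inf\mathcal R\le\Delta$. Run SGD with directions $\nabla_\theta\mathcal F(\theta,\mathbf x+m_{T-1})$ and step size $\gamma=\min\{1/\mathsf L,\sqrt{\Delta/(\mathsf L\zeta^2N)}\}$. Then*
$$\frac1N\sum_{j<N}\mathbb E\|\nabla\mathcal R(\theta^{(j)})\|^2\le\frac{2\Delta\mathsf L}N+4\zeta\sqrt{\frac{\Delta\mathsf L}N}+3\hat c,\qquad \hat c=\frac{\mathsf L_{\theta\mathbf x}^2D^2E_T}\eta.$$

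The exponent in $\hat c$ is of order $T\sqrt{\eta/\kappa}$, compared with $T/(d\kappa)$ in [1, Theorem 2].

Unlike that theorem, ours keeps $-\lambda\psi$ in the outer objective, and the difference matters. Take $\mathcal F=\theta x$ and $\lambda\psi=\frac12(x-3)^2$ on $[-1,1]$. The unpenalized loss at the optimal attack is $\theta\cdot\operatorname{clip}_{[-1,1]}(\theta+3)$. It is bounded below, yet its derivative has magnitude at least $1$ wherever it exists.

## 6 Related Work

**Guarantees for attacks and training.** The use of a penalty to make the inner problem concave is due to Sinha et al. [2], and the SGD part of Theorem 5 follows their argument. Tight condition-number bounds for stochastic nonconvex–strongly-concave problems appear in [21], [22]. The unpenalized objective of [1] is a constrained bilevel problem of the kind studied in [20]. These works do not limit the number of altered features.

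Attacks on discrete inputs have been analyzed through submodularity [17] and weak submodularity [18]. For general monotone $\gamma$-weakly submodular functions, the ratio $1-e^{-\gamma}$ is optimal with polynomially many queries [19]. Our analysis uses the curvature directly.

**Sparse optimization.** The closest results are those in Table 1. Liu and Barber [7] also show that no thresholding operator in their scheme improves on $2\kappa-1$. Axiotis and Sviridenko [8] conjectured that efficient algorithms need a linear dependence on the restricted condition number. We recall a 2026 announcement by Lin, Mirrokni and Woodruff of conditional hardness of order $\kappa^{1-o(1)}$ for least squares. Theorem 2 is unconditional and has the exact constant, but it concerns the query model and uses a nonquadratic function.

**Borrowed techniques.** Without a box, and for integer $r$, $\Omega_r$ is the squared $r$-support norm [11]. Randomized rounding of such relaxations appears in [12], and unbiased sparsification goes back to Maurey [13]. The binary relaxation uses the diagonal shift of Hammer and Rubin [14]. Hiding a random set behind a symmetric function follows Feige, Mirrokni and Vondrák [16]. To our knowledge, the exact cancellation through Proposition 1(c), the resulting trade-off, and its matching instances are new.

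## 7 Conclusion

We replaced the attack bound of PAD with the optimal trade-off between altered features and optimality gap, and found the optimal additive error on binary features. The upper bounds are for a new attack rather than the mixture used in [1], and we have not tested it empirically. We do not claim that the $T^{-2}$ term at zero slack, or the dependence on $q$ in Theorem 4, is optimal.

## References

[1] D. Li, S. Cui, Y. Li, J. Xu, F. Xiao, S. Xu. PAD: Towards principled adversarial malware detection against evasion attacks. arXiv:2302.11328.

[2] A. Sinha, H. Namkoong, R. Volpi, J. Duchi. Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571.

[3] Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 2013.

[4] A. Gasnikov, Y. Nesterov. Universal method for stochastic composite optimization problems. *Comput. Math. Math. Phys.*, 2018.

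[5] S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.

[6] E. Elenberg, R. Khanna, A. Dimakis, S. Negahban. Restricted strong convexity implies weak submodularity. *Ann. Statist.*, 2018.

[7] H. Liu, R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference*, 2020.

[8] K. Axiotis, M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021.

[9] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

[10] O. Günlük, J. Linderoth. Perspective reformulations of mixed integer nonlinear programs with indicator variables. *Math. Program.*, 2010.

[11] A. Argyriou, R. Foygel, N. Srebro. Sparse prediction with the $k$-support norm. *NeurIPS*, 2012.

[12] M. Pilanci, M. Wainwright, L. El Ghaoui. Sparse learning via Boolean relaxations. *Math. Program.*, 2015.

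[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

[14] P. Hammer, A. Rubin. Some remarks on quadratic programming with 0-1 variables. *RIRO*, 1970.

[15] A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

[16] U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.

[17] Q. Lei et al. Discrete adversarial attacks and submodular optimization with applications to text classification. *MLSys*, 2019.

[18] H. Bao et al. Towards understanding the robustness against evasion attack on categorical data. *ICLR*, 2022.

[19] C. Harshaw, M. Feldman, J. Ward, A. Karbasi. Submodular maximization beyond non-negativity. *ICML*, 2019.

[20] G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, S. Sra. First-order methods for linearly constrained bilevel optimization. arXiv:2406.12771.

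[21] Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.

[22] S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

## Appendix A: Theorem Proofs

### A.1 Proposition 1

(a) The function equal to $t^2$ on $\mathcal B_i$ and $+\infty$ elsewhere is closed, convex and of superlinear growth. Its closed perspective is therefore $m_i^2/z_i$ on $\{z_i\ge0,\ m_i\in z_i\mathcal B_i\}$ and $+\infty$ elsewhere. The sum of these perspectives is closed and jointly convex. Minimizing over a compact convex set of $z$ preserves both properties, and the minimum is attained. Also $z_i\mathcal B_i\subseteq\mathcal B_i$.

(b) Take $z_i=t$ on the support of $\delta$ and $z_i=0$ elsewhere.

(c) If $k=d$, take $Y=m$. Otherwise $\omega=\omega(r,k)\in(0,1]$. Let $z$ attain $\Omega_r(m)$, and set
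$$p_i=\varphi(z_i),\qquad\varphi(t)=\frac t{t+\omega(1-t)}.$$
On $[0,1]$, $\varphi$ is increasing and concave, and $t\le\varphi(t)\le1$. Moreover $\varphi(r/d)=k/d$. Jensen's inequality gives $\sum_ip_i\le k$.

The polytope $P_k=\{p\in[0,1]^d:\sum_ip_i\le k\}$ has binary vertices. Hence there is a random set $I$ with $|I|\le k$ and $\Pr[i\in I]=p_i$. Put $Y_i=m_i/p_i$ for $i\in I$, and $Y_i=0$ otherwise.

When $z_i>0$, the value $m_i/p_i$ lies between $0$ and $m_i/z_i\in\mathcal B_i$. When $z_i=0$, we have $m_i=Y_i=0$. Thus $Y\in\mathcal B^{(k)}$ and $\mathbb EY=m$. Finally,
$$\mathbb E\|Y-m\|^2=\sum_{z_i>0}m_i^2\Big(\frac1{p_i}-1\Big)=\omega\sum_{z_i>0}m_i^2\Big(\frac1{z_i}-1\Big)=\omega V_r(m).\qquad∎$$

### A.2 Theorem 1

We include the standard analysis of Step 2 [3], [4], because we need it for an arbitrary comparison point.

**Lemma 1.** *Under Assumption 1, let $h$ be any closed, $\eta\mu$-strongly convex function with $0\in\operatorname{dom}h\subseteq\mathcal B$, where $\eta\ge0$. Let $R=g-h$. Then Step 2 gives*
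$$R(m_{T-1})\ge R(y)-\frac\mu2E_T\|y\|^2\qquad\text{for all }y\in\operatorname{dom}h.$$

*Proof.* All iterates lie in $\operatorname{dom}h$ by convexity. We show by induction that $\max\Phi_j\le A_jR(m_j)$. This is clear for $j=0$.

The function $\Phi_j$ is $(1+\eta\mu A_j)$-strongly concave with maximizer $v_j$. Hence
$$\begin{aligned}\Phi_{j+1}(v_{j+1})&\le A_jR(m_j)-\frac{1+\eta\mu A_j}2\|v_{j+1}-v_j\|^2+a_j(\ell_{w_j}-h)(v_{j+1})\\&\le A_{j+1}\Big[(\ell_{w_j}-h)(m_{j+1})-\frac\Lambda2\|m_{j+1}-w_j\|^2\Big]\\&\le A_{j+1}R(m_{j+1}).\end{aligned}$$
The second line uses $g\le\ell_{w_j}$, concavity of $\ell_{w_j}-h$, the identity $m_{j+1}-w_j=\frac{a_j}{A_{j+1}}(v_{j+1}-v_j)$, and the equation defining $a_j$. The third line uses (4).

Since $\Phi_j(y)\ge A_jR(y)-\frac12\|y\|^2$, we obtain $R(m_j)\ge R(y)-\|y\|^2/(2A_j)$ for $j\ge1$.

Now $A_1=1/\Lambda$, and the equation for $a_j$ gives
$$\sqrt{A_{j+1}}-\sqrt{A_j}\ge\frac{a_j}{2\sqrt{A_{j+1}}}\ge\frac1{2\sqrt\Lambda},\qquad a_j\ge A_j\sqrt{\eta\mu/\Lambda}\ge A_j\sqrt{\eta/\kappa}.$$
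Therefore $\Lambda A_{T-1}\ge\max\{T^2/4,(1+\sqrt{\eta/\kappa})^{T-2}\}$. This says $1/A_{T-1}\le\mu E_T$. ∎

*Proof of Theorem 1.* The segment from $0$ to $\delta^*$ lies in $\mathcal B^{(s)}$, so optimality gives $\langle\nabla G(\delta^*),\delta^*\rangle\ge0$. Taking $w=\delta^*$ and $y=0$ in (4) then gives $\frac\mu2\|\delta^*\|^2\le G(\delta^*)$.

For $0\le t\le\rho$, Proposition 2 and Lemma 1 yield
$$G(\delta')\ge R(m_{T-1})\ge R(t\delta^*)-\frac\mu2E_Tt^2\|\delta^*\|^2\ge(t-E_Tt^2)\,G(\delta^*).$$
This is the first inequality. The second follows with $t=\rho$. ∎

**Remark.** Suppose the right inequality of (4) holds with a smaller constant $L_2$ whenever $\|y-w\|_0\le2$. At the cost of at most $d$ more queries, $L_2$ can replace $L$ in the definitions of $b$ and $\nu$.

Indeed, for $k<d$ take $p$ from A.1 and fix $c_i=m_i/p_i$. The function
$$\Psi(p')=G\big((p'_ic_i)_i\big)-\frac{L_2}2\sum_ic_i^2p'_i(1-p'_i)$$
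satisfies $\Psi(p)=R(m)$ and is convex along lines that change at most two coordinates. Pipage rounding [15] moves two fractional coordinates, keeping their sum fixed, in a direction of nonnegative derivative until one becomes integral. A last fractional coordinate is moved alone. This reaches a vertex of $P_k$ without decreasing $\Psi$, and so replaces Step 3.

### A.3 Corollary 1

Suppose first that $T<d$. Then $\rho=T/(\kappa(d-T)+T)$, and
$$\rho-\frac T{\kappa d}=(\kappa-1)\rho\,\frac T{\kappa d}.$$
The function $T^2(d-T)$ is unimodal on $[3,d-1]$, and it is at least $4d$ at both endpoints. Hence $4\rho/T^2\le4/(\kappa T(d-T))\le T/(\kappa d)$. It follows that $E_T\rho^2\le\rho-T/(\kappa d)$. Taking $t=\rho$ bounds the gap by $1-T/(\kappa d)<e^{-T/(\kappa d)}$.

Now suppose $T\ge d$, so that $\rho=\eta=1$. If $E_T\ge\frac12$, take $t=1/(2E_T)$. The gap is then at most
$$1-\frac1{4E_T}\le1-\frac{T^2}{16\kappa}\le1-\frac T{\kappa d}.$$

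If $E_T<\frac12$, take $t=1$, so the gap is at most $E_T$. This suffices when $T\le d\kappa\ln2$. Otherwise $T>4\kappa$, so $\ln\kappa\le\sqrt\kappa\le T/(4\sqrt\kappa)$. Using $T-2\ge2T/3$ and $\ln(1+a)\ge a\ln2$ on $[0,1]$, we get
$$\ln E_T\le\Big(\frac14-\frac{2\ln2}3\Big)\frac T{\sqrt\kappa}<-\frac T{6\sqrt\kappa}\le-\frac T{d\kappa}.\qquad∎$$

### A.4 Theorem 2

Let $\pi=s/d<1$ and $0<\tau\le1/6$. For an $s$-subset $S$, define
$$e_S=\frac{\mathbf 1_S-\pi\mathbf 1}{\sqrt{s(1-\pi)}},\qquad\xi_S(\delta)=\langle e_S,\delta\rangle-\tau\|\delta\|,\qquad\chi_S=\tfrac12(\xi_S)_+^2.$$
The vector $e_S$ has unit length and is orthogonal to $\mathbf 1$. Also,
$$\chi_S(\mathbf 1_S)=\frac s2\big(\sqrt{1-\pi}-\tau\big)_+^2\ge\frac s2(1-\pi-2\tau).\tag{5}$$

Put $\mu'=\mu+3\tau\Lambda$, $L'=L-3\tau\Lambda$ and $\Lambda'=L'-\mu'=(1-6\tau)\Lambda$. For $c\in\mathbb R$ and $\iota\in\{0,1\}$, let
$$G_\circ(\delta)=c\langle\mathbf 1,\delta\rangle-\frac{L'}2\|\delta\|^2+\iota\frac{\Lambda'}{2d}\langle\mathbf 1,\delta\rangle^2,\qquad G_S=G_\circ+\Lambda'\chi_S.$$

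**Lemma 2.** *Every $G_S$ satisfies (4) on $\mathbb R^d$. For every randomized $T$-query attack, there is an $S$ such that the attack's output on $G_S$ satisfies $G_S(\delta')=G_\circ(\delta')$ with probability at least $1-(T+1)e^{-\tau^2s(1-\pi)}$.*

*Proof.* **Curvature.** The function $\chi_S$ is continuously differentiable. Its value and gradient vanish wherever $\xi_S\le0$. Where $\xi_S>0$, write $n=\delta/\|\delta\|$. Then
$$\nabla^2\chi_S=(e_S-\tau n)(e_S-\tau n)^\top-\tau\frac{\xi_S(\delta)}{\|\delta\|}(I-nn^\top).$$
This differs from $e_Se_S^\top$ by at most $2\tau+\tau^2+\tau(1-\tau)=3\tau$ in operator norm.

Since $\xi_S$ is concave, $\{\xi_S>0\}$ meets each line in an interval. So along any line, $G_S$ is continuously differentiable and piecewise twice differentiable. On each piece, its negative second derivative is given by a matrix $L'I-\Lambda'(\Pi+M)$, where $\Pi$ is an orthogonal projection and $\|M\|\le3\tau$. The eigenvalues of this matrix lie in $[\mu'-3\tau\Lambda',L'+3\tau\Lambda']\subseteq[\mu,L]$. Taylor's formula gives (4).

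**Concentration.** Fix $\delta\ne0$, let $S$ be uniform, and put $Z=\sum_i(1_{i\in S}-\pi)\delta_i$. Split $Z=Z_++Z_-$ according to the sign of $\delta_i$. By Cauchy–Schwarz, (2) and Hoeffding's lemma, for $t>0$,
$$\mathbb Ee^{tZ}\le\big(\mathbb Ee^{2tZ_+}\,\mathbb Ee^{2tZ_-}\big)^{1/2}\le e^{t^2\|\delta\|^2/4}.$$
Markov's inequality gives $\Pr[Z>a\|\delta\|]\le e^{-a^2}$ for $a>0$. Hence
$$\Pr[\xi_S(\delta)>0]\le e^{-\tau^2s(1-\pi)},$$
and this also holds for $\delta=0$.

**Indistinguishability.** Fix the attack's random seed and run it on $G_\circ$. Its $T$ queries and its output do not depend on $S$. By a union bound, all these points satisfy $\xi_S\le0$ with the stated probability. On that event, the run on $G_S$ receives the same answers and produces the same output. Averaging over the seed and choosing a suitable $S$ completes the proof. ∎

*Proof of Theorem 2.* Take $c=\mu'$ and $\iota=1$. If $\|\delta\|_0\le k$ and $\Sigma=\langle\mathbf 1,\delta\rangle$, then $\|\delta\|^2\ge\Sigma^2/k$. So
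$$G_\circ(\delta)\le\mu'\Sigma-\frac{\Sigma^2}2\Big[L'\Big(\frac1k-\frac1d\Big)+\frac{\mu'}d\Big].$$
By (3), $L'\ge(1-3\tau)L$ and $\mu'\ge\mu$, the bracket is at least $(1-3\tau)\mu/b$. Also $\mu'\le(1+3\tau\kappa)\mu$. Maximizing over $\Sigma$ gives
$$G_\circ(\delta)\le\frac{\mu b}2\cdot\frac{(1+3\tau\kappa)^2}{1-3\tau}.\tag{6}$$
The definition of $G_\circ$ and the bound (6) remain valid for $\tau=0$ and for $s=d$.

*Case 1: $1-s/d\le\epsilon/\kappa$.* Use $G=G_\circ$ with $\tau=0$. The eigenvalues of its negative Hessian lie in $\{\mu,L\}$, so (4) holds. For any $s$-subset $S$ and $\alpha=1/(1+\epsilon)$,
$$G(\alpha\mathbf 1_S)=\mu s\Big[\alpha-\frac{\alpha^2}2\big(1+(\kappa-1)(1-s/d)\big)\Big]\ge\frac{\mu s}{2(1+\epsilon)}.$$
By (6), every output has gain at most $\mu b/2$. The claim therefore holds with probability one.

*Case 2: $1-s/d>\epsilon/\kappa$.* Take $\tau=\epsilon/(15\kappa)$ and $G=G_S$ from Lemma 2. By (5),
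$$G_S(\mathbf 1_S)\ge s\Big[\mu'-\frac{L'}2+\frac{\Lambda'}2(1-2\tau)\Big]=s\Big[\frac{\mu'}2-\tau\Lambda'\Big]\ge\frac{\mu s}2.$$
The last factor in (6) is at most $(1+\epsilon/5)^2/(1-\epsilon/5)\le1+\epsilon$. On the event of Lemma 2, we thus have $G(\delta')/G(\delta^*)\le(1+\epsilon)b/s$. Finally, $\tau^2s(1-\pi)\ge\epsilon^3s/(225\kappa^3)$. ∎

**Realization in PAD.** Take $\mathbf x=0$. The function $K=G+\frac{L+\mu}4\|\cdot\|^2$ is $\Lambda/2$-smooth. Set $\mathcal F=(2\mathsf L^f_{\mathbf{xx}}/\Lambda)K$ and $\lambda\psi=\mathcal F-G$. Then $\mathcal F$ is $\mathsf L^f_{\mathbf{xx}}$-smooth. The curvature of $\lambda\psi$ lies between $\mu+\mathsf L^f_{\mathbf{xx}}=\lambda\mathsf M^g_{\mathbf{xx}}$ and $L-\mathsf L^f_{\mathbf{xx}}=\lambda\mathsf L^g_{\mathbf{xx}}$. One query to $G$ answers a query to both functions.

### A.5 Theorem 3

(a) Let $W(m)=\sum_im_i(1-m_i)$. Run Step 2 with $\eta=0$ and with $h(m)=\frac\mu2\sum_im_i$ on $P_k$, and $h=+\infty$ elsewhere. Then $R=G-\frac\mu2W$, which equals $G$ at the vertices of $P_k$. These vertices have squared norm at most $k$. For $m=m_{T-1}$, Lemma 1 gives
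$$R(m)\ge G_k^{\rm bin}-2\Lambda k/T^2.$$

Return a vertex $\delta'$ of $P_k$ that maximizes $Q_m$, which again requires only a sort. The point $m$ is the mean of a random vertex $Y$, and $\mathbb E\|Y-m\|^2=W(m)$. Therefore
$$G(\delta')\ge\mathbb EQ_m(Y)=R(m)-\frac\Lambda2W(m).$$
With $\Sigma=\sum_im_i\le k$, we have $W(m)\le\Sigma-\Sigma^2/d\le\bar k(1-\bar k/d)$. This proves (a).

(b) Apply Lemma 2 with $c=L'/2$, $\iota=0$ and $\tau=\epsilon/10$. Then $G_\circ$ vanishes on $\{0,1\}^d$. Since $1-\pi\ge\frac12$, the probability bound follows. By (5),
$$G_S(\mathbf 1_S)\ge(1-6\tau)(1-4\tau)\frac\Lambda2s(1-\pi)\ge(1-\epsilon)\frac\Lambda2s(1-\pi).$$
The point $\mathbf 1_S$ uses $s\le k$ flips. ∎

### A.6 Theorem 4

Let $r=\min\{b_q,s\}$, $\omega_k=\omega(r,k)$ and $\omega_q=\omega(r,q)$. Note that $r\le k$. The definition of $b_q$ gives $L\omega_k+\Lambda\omega_q\le\mu$, with strict inequality if $b_q>s$.

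In this proof, define $\nu>0$ by
$$\nu=L\omega_k+(L-\nu)\omega_q.$$
Then $(1+\omega_q)(\mu-\nu)=\mu-L\omega_k-\Lambda\omega_q$. Thus $\nu\le\mu$, and $\beta=(L-\nu)/\Lambda$ has the stated properties.

Start at $w_0=0$. For $j=0,\dots,T-1$, query $w_j$ and do the following:

- Let $\delta_j$ maximize $Q_{w_j}$ over $\mathcal B^{(k)}$.
- Let $m_j$ maximize $\Psi_j=Q_{w_j}-\frac\nu2V_r$, which is $(L-\nu)$-strongly concave.
- Draw $w_{j+1}\in\mathcal B^{(q)}$ with mean $m_j$, using Proposition 1(c).

Fix $\delta\in\mathcal B^{(s)}$, and put $t=r/s$ and $y=t\delta$. Write $\mathbb E_j$ for expectation given $w_j$. The right inequality of (4), Proposition 1(c) and strong concavity give
$$\begin{aligned}G(\delta_j)&\ge Q_{w_j}(m_j)-\frac L2\omega_kV_r(m_j)\\&=\Psi_j(m_j)+\frac{L-\nu}2\omega_qV_r(m_j)\\&\ge\Psi_j(y)+\frac{L-\nu}2\big(\|y-m_j\|^2+\omega_qV_r(m_j)\big)\\&=\Psi_j(y)+\frac{\beta\Lambda}2\,\mathbb E_j\|y-w_{j+1}\|^2.\end{aligned}$$

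The left inequality of (4) gives $\ell_{w_j}\ge g$ at $0$ and at $\delta$. Since $\ell_{w_j}$ is affine, $\ell_{w_j}(y)\ge tg(\delta)$. Using $\nu\le\mu$, $V_r\ge0$ and Proposition 1(b),
$$\Psi_j(y)\ge\ell_{w_j}(y)-\frac\mu2\Omega_r(y)-\frac\Lambda2\|y-w_j\|^2\ge tG(\delta)-\frac\Lambda2\|y-w_j\|^2.$$

Combine the two displays, take expectations, multiply by $\beta^j$ and sum over $j$. The distance terms telescope, leaving
$$\sum_{j<T}\beta^j\,\mathbb EG(\delta_j)\ge tG(\delta)\sum_{j<T}\beta^j-\frac\Lambda2\|y\|^2.$$
Output $\delta_j$ with probability proportional to $\beta^j$. Since $\|y\|\le\|\delta\|$, the claim follows. ∎

### A.7 Theorem 5

Since $\eta>0$, we have $\rho=1$, and $r=s$ when $k<d$. Proposition 2, applied to each example, gives $\mathcal H_s\le\mathcal R\le\mathcal H_k$.

Fix an example. Let $m_1^*,m_2^*$ be its relaxed maximizers at $\theta_1,\theta_2$. Adding the two strong-concavity inequalities cancels the terms that do not depend on $\theta$, and gives
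$$\eta\mu\|m_1^*-m_2^*\|^2\le\mathsf L_{\mathbf x\theta}\|\theta_1-\theta_2\|\,\|m_1^*-m_2^*\|.$$
So the maximizer is $\mathsf L_{\mathbf x\theta}/(\eta\mu)$-Lipschitz in $\theta$.

The change in the relaxed maximum lies between the two values $\mathcal F(\theta_2,\mathbf x+m_i^*)-\mathcal F(\theta_1,\mathbf x+m_i^*)$, $i=1,2$. The maximum is therefore differentiable, with gradient $\nabla_\theta\mathcal F(\theta,\mathbf x+m^*(\theta))$. This gradient is $\mathsf L$-Lipschitz.

Lemma 1 with $y=m^*$, together with strong concavity, gives $\|m_{T-1}-m^*\|^2\le D^2E_T/\eta$. Each SGD direction is thus within $\sqrt{\hat c}$ of the exact per-example gradient. Its conditional mean $\bar v$ satisfies $\|\bar v-\nabla\mathcal R\|^2\le\hat c$, and its variance is at most $2\zeta^2+2\hat c$. By smoothness and $\gamma\le1/\mathsf L$,
$$\begin{aligned}\mathbb E_j\mathcal R(\theta^{(j+1)})-\mathcal R(\theta^{(j)})&\le-\gamma\langle\nabla\mathcal R(\theta^{(j)}),\bar v\rangle+\frac\gamma2\|\bar v\|^2+\mathsf L\gamma^2(\zeta^2+\hat c)\\&\le-\frac\gamma2\|\nabla\mathcal R(\theta^{(j)})\|^2+\mathsf L\gamma^2\zeta^2+\frac{3\gamma}2\hat c.\end{aligned}$$
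Summing bounds the average squared gradient by $2\Delta/(\gamma N)+2\mathsf L\gamma\zeta^2+3\hat c$. Substituting $\gamma$ gives the theorem. ∎
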